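# The cost of keeping the rank-one minimisation method positive-definite on quadratic functions

Claude

*Autonomous unpublished manuscript*

When the symmetric rank-one formula would give a matrix which is not positive-definite, Murtagh and Sargent keep the correction but change its denominator. This paper analyses such resets on strictly convex quadratic functions of n variables, in exact arithmetic and with a unit step at each reset. No choice of denominators which keeps the determinant ratio at resets bounded away from zero can guarantee fewer than n − 1 resets, even if the Hessian is known. A simple choice attains this bound and finds the minimum within 2n steps. The original choice is also shown to terminate, but its worst case over all positive-definite initial matrices is of order n/λ resets, where λ ≤ 1 is the least eigenvalue of the Hessian.

## 1. Introduction

The symmetric rank-one formula minimises a quadratic function in $n+1$ steps without searches along the line, provided that it does not break down. Murtagh and Sargent (1970) gave a test for the updated matrix to be positive-definite, and two remedies for its failure. Their Reset 1 returns to the identity matrix. Their Reset 2 keeps the rank-one correction but gives it a positive denominator, and so preserves the information gathered at earlier steps. They chose this denominator by experiment, and did not determine what becomes of finite termination.

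No reset is needed if the error in the initial matrix is semi-definite (Goldfarb, 1969), and the recent analysis of Ye, Lin, Zhang and Chang (2021) starts from such a matrix. With exact line searches, Kolda, O'Leary and Nazareth (1998) showed that methods of the Broyden family lose at most one step for each skipped update, and Forsgren and Odland (2018) described rank-one updates which retain both conjugacy and positive-definiteness.

Other methods abandon the form of the correction. Osborne and Sun (1999) rescale the whole matrix, while Davidon (1975) and Ansari-Önnestam and Forsgren (2024) obtain termination without exact searches by using an additional direction. The results closest in spirit to those below are Gay's (1979) bound of $2n$ steps for Broyden's unsymmetric method and Powell's (1986) slow quadratic examples for the rank-two formulae. None of this work covers the resets of Murtagh and Sargent.

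The present paper asks how well any choice of denominator can do, and how far Reset 2 falls short of this. The first question is answered exactly, under a mild safeguard which every positive denominator satisfies. The second is answered to within a constant factor when the initial matrix is arbitrary.

## 2. The updating and resetting scheme

We place the origin at the minimum, so that $f(x)=\tfrac12x^THx$ with $H$ positive-definite, and write $g_k=Hx_k$. Starting from $x_0$ and a symmetric positive-definite $S_0$, the steps are

$$p_k=x_k-x_{k-1}=-\alpha_{k-1}S_{k-1}g_{k-1},\qquad \alpha_{k-1}>0. \tag{1}$$

With $q_k=g_k-g_{k-1}$, $z_k=p_k-S_{k-1}q_k$ and $c_k=z_k^Tq_k$, the rank-one formula is

$$S_k=S_{k-1}+z_kz_k^T/c_k, \tag{2}$$

and the test of Murtagh and Sargent is

$$c_k\ne0,\qquad z_k^Tg_{k-1}/c_k<0. \tag{3}$$

Appendix 1 shows that (3) does not depend on $\alpha_{k-1}$, and that it holds exactly when (2) defines a positive-definite matrix. We call a sequence *admissible* if each step, until the minimum is reached, is of one of the following kinds.

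(i) *Regular step.* Condition (3) holds, $\alpha_{k-1}$ is any positive number, and (2) is used.

(ii) *Final step.* Here $z_k=0$ and $\alpha_{k-1}=1$, which gives $x_k=0$.

(iii) *Reset.* Condition (3) fails, $z_k\neq0$, $\alpha_{k-1}=1$, and

$$S_k=S_{k-1}+\gamma_kz_kz_k^T \tag{4}$$

for some real $\gamma_k$ which makes $S_k$ positive-definite.

Reset 2 is the choice $\gamma_k=1/z_k^Tz_k$, and $\gamma_k=0$ skips the update.

The unit step in (ii) and (iii) is what the published algorithms take. To see this, put $g=g_{k-1}$ and $s=S_{k-1}g$. Failure of (3) implies $z_k^Tg\le0$ (Appendix 1), that is $s^THs\le g^Ts$. The unit step therefore reduces $f$ by at least $\tfrac12g^Ts$ and passes their descent test. The Schwarz inequality also gives $2f(x_{k-1})=g^TH^{-1}g\ge g^Ts$, so their initial step-length is unity whenever it is calculated from a true lower bound on $f$.

Thus Algorithms 2, 2a, 3 and 3a of Murtagh and Sargent, with Reset 2, generate admissible sequences. Here and below the arithmetic is exact and their small tolerances are set to zero, so that the test is (3) and no rescaling occurs. Their Algorithm 1, which minimises along the line even at a reset, is not covered.

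## 3. The least possible number of resets

We allow $\gamma_k$ to be chosen in any way, even with knowledge of $H$, subject only to

$$\det S_k\ge\tau\det S_{k-1}\quad\text{at each reset}, \tag{5}$$

where $0<\tau\le1$ is fixed. Every $\gamma_k\ge0$ satisfies (5). A small $\tau$ also admits negative corrections, with a safeguard like that of Davidon (1968).

**Theorem 1.** *Let $n\ge2$, $0<\tau\le1$ and $0<\eta<1$. There are a positive-definite $H$ and a point $x_0\neq0$ such that, for every admissible sequence with $S_0=I$ which satisfies (5):*

*(i) at least $n-1$ of the first $2n-2$ steps are resets;*

*(ii) $f(x_k)\ge(1-\eta)f(x_0)$ for $k\le2n-2$;*

*(iii) step $2n-1$ does not reach the minimum if it is a unit step.*

This is proved in Appendix 2. At least $2n-1$ steps are therefore needed, and at least $2n$ if the last is a unit step. By (ii) the delay affects approximate minimisation as well as exact termination. The example is very ill-conditioned.

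## 4. Choice of the denominator

The bound is attained by the following rule.

*Reset 3.* Use (4) with

$$\gamma_k=p_k^Tq_k/c_k^2. \tag{6}$$

If $c_k=0$, take instead $\gamma_k=1/z_k^THz_k$, obtaining $Hz_k$ as $g(x_k+z_k)-g_k$.

The next search direction is a positive multiple of $z_k$, so the exceptional evaluation is made on the next search line.

**Theorem 2.** *For all positive-definite $H$ and $S_0$ and all $x_0$, an admissible sequence using Reset 3 never makes two consecutive resets. It makes at most $n-1$ resets and reaches the minimum within $2n$ steps. If the regular steps minimise along the line, $2n-1$ steps suffice.*

Unlike (6), Reset 2 depends on the scale of the problem. The next result gives the extent of this dependence.

**Theorem 3.** *Let $n\ge2$ and $\lambda>0$, and consider admissible sequences using Reset 2.*

*(i) If the eigenvalues of $H$ are at least $\lambda$, then for every positive-definite $S_0$ and every $x_0$ the minimum is reached, with at most*

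$$n-1+12n/\lambda \tag{7}$$

*resets and at most $n+1$ other steps. If $\lambda\ge1$ there are at most $n-1$ resets.*

*(ii) For $H=\lambda I$ and any $0<\eta<1$, there are a positive-definite $S_0$ and a point $x_0\ne0$ for which at least*

$$(n-1)\lceil1/\lambda\rceil \tag{8}$$

*resets occur before $f$ falls below $(1-\eta)f(x_0)$.*

The upper bounds are proved in Appendix 3, and (8) in Appendix 2. The ratio of (7) to (8) is at most 25. For $\lambda\ge1$ the worst case is exactly $n-1$ resets, and for every $\lambda<1$ it is at least twice this.

## 5. Starting from the identity matrix

The example for (8) uses a nearly singular $S_0$. Long delays also occur with the usual initial matrix, as Appendix 4 shows.

**Theorem 4.** *Let $n\ge2$ and $\kappa\ge10^4$, and consider admissible sequences using Reset 2 with $S_0=I$. There are a positive-definite $H$ of condition number at most $\kappa$, and a point $x_0$, for which the number of resets is at least $\lfloor n/2\rfloor\sqrt\kappa/9$. For every such $H$ and every $x_0$ it is at most $n-1+12n\kappa$.*

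On the two-variable form of this example, neither Reset 1 nor skipping the update ever terminates. The results are collected in **Table 1**.

**Table 1. Worst-case number of resets, $n\ge2$**

| RULE | AT LEAST | AT MOST |
|---|---|---|
| Reset 1, or skipping | $\infty$ | |
| Reset 2, eigenvalues $\ge\lambda$, any $S_0$ | $(n-1)\lceil1/\lambda\rceil$ | $n-1+12n/\lambda$ |
| Reset 2, $S_0=I$, condition number $\le\kappa$ (for $\kappa\ge10^4$) | $\lfloor n/2\rfloor\sqrt\kappa/9$ | $n-1+12n\kappa$ |
| Reset 3 | $n-1$ | $n-1$ |
| Any rule satisfying (5) | $n-1$ | |

## 6. Conclusions

Reset 2 preserves finite termination on every strictly convex quadratic function, whereas Reset 1 does not. This supports the preference which Murtagh and Sargent reached by experiment. However, the number of steps with Reset 2 cannot be bounded in terms of $n$, even for two variables and $S_0=I$.

Replacing the denominator $z_k^Tz_k$ by $c_k^2/p_k^Tq_k$, with the provision made for $c_k=0$, gives a bound of $2n$ steps. Within the admissible class and under (5), no rule has fewer resets in the worst case, so the original $n+1$ steps cannot be recovered in general.

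The gap between $\sqrt\kappa$ and $\kappa$ in Theorem 4 remains open. No claim is made about rounding errors or non-quadratic functions, where the large correction given by (6) for small $c_k$ would need attention.

## Appendix 1

### Reduction of the iteration

The tools used here are standard. They are the interpretation of (2) as an elimination step on the error matrix, and the connection between the power method and the QR algorithm (Parlett, 1980).

We drop the suffix, mark values after a step by $+$, and put

$$\xi=H^{1/2}x,\qquad M=H^{1/2}SH^{1/2},\qquad N=M-I,\qquad y=M\xi.$$

Then $f=\tfrac12\|\xi\|^2$, $\xi_+=\xi-\alpha y$ and $H^{1/2}z=\alpha Ny$, and

$$c=-\alpha^2y^TNy,\qquad z^Tg=\alpha\,y^T(I-M^{-1})y. \tag{1.1}$$

A unit step gives $\xi_+=-N\xi$, which vanishes exactly when $Ny=0$, that is when $z=0$.

Both updates have the form $M_+=M+\beta(Ny)(Ny)^T$. This is positive-definite exactly when

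$$t=\det M_+/\det M=1+\beta(Ny)^TM^{-1}Ny>0.$$

For (2) we have $\beta=-1/y^TNy$, which gives $t=-\alpha z^Tg/c$ and $M_+y=y$. With (1.1), this proves the statements made about (3).

For either update $M_+N\xi=tNy$. Since $\xi_+=-N\xi+(1-\alpha)y$, and $\alpha=1$ at a reset,

$$y_+=-tNy+(1-\alpha)y. \tag{1.2}$$

If $Nw=0$ then $w^TNy=0$, so $N_+w=0$. Hence $N$ annihilates the vectors $y$ of all earlier regular steps. Let $W$ be the orthogonal complement of these vectors, $d$ its dimension, and $\Pi$ the orthogonal projector onto it. Then $W$ is invariant under $M$, and we denote the restriction by $A$. From now on $N$ also denotes $A-I$.

If $\Pi y=0$, either the minimum has been reached or the next step is final. Otherwise define

$$v=\pm\Pi y/\|\Pi y\|,\qquad a=v^TAv,\qquad\theta=1/v^TA^{-1}v,\qquad r=\|Nv\|.$$

We call $(A,v)$ the *state*. The Schwarz inequality gives $0<\theta\le a$ and $|a-1|\le r$. The two quadratic forms in (1.1) are $\|\Pi y\|^2(a-1)$ and $\|\Pi y\|^2(1-1/\theta)$. Therefore

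$$\text{condition (3) fails if and only if }\ \theta\le1\le a. \tag{1.3}$$

In particular, failure implies $z^Tg\le0$. If $d=1$, failure means $A=1$ and the step is final, so a reset requires $d\ge2$.

*Effect of a reset.* The space $W$ is unchanged, and by (1.2)

$$v_+=Nv/r,\qquad A_+=A+hv_+v_+^T,\qquad h=\gamma z^THz. \tag{1.4}$$

Let $a'$ and $\theta'$ be the values of $a$ and $\theta$ for the pair $(A,v_+)$. The identity $NA^{-1}N=A-2I+A^{-1}$ and the Sherman–Morrison formula give

$$\theta'=\frac{\theta r^2}{1+\theta(a-2)},\qquad a_+=a'+h,\qquad\theta_+=\theta'+h=t\theta'. \tag{1.5}$$

*Effect of a regular step.* The space $W_+$ is the orthogonal complement of $v$ in $W$, so $d$ falls by one. The matrix $A-Nvv^TN/(a-1)$ fixes $v$, and $A_+$ is its restriction to $W_+$. By (1.2), $\Pi_+y_+$ is a non-zero multiple of $\Pi_+Nv$. The new state therefore does not depend on $\alpha$.

*Function values.* We have $f\ge\tfrac12\|\Pi\xi\|^2$, with equality initially, and $\Pi\xi$ is parallel to $A^{-1}v$. A reset replaces $\Pi\xi$ by $-N\Pi\xi$. A regular step replaces it by its component orthogonal to $v$.

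*Tridiagonal form.* Suppose that $d\ge2$ and that $A$ is tridiagonal, with non-zero off-diagonal elements, in an orthonormal basis beginning with $v$. Let $b=A_{12}$, and let $A^\circ$ be $A$ without its first row and column. With $\theta^\circ=1/[(A^\circ)^{-1}]_{11}$, block elimination gives

$$a-\theta=b^2/\theta^\circ. \tag{1.6}$$

A regular step deletes the first basis vector and gives

$$A_+=A^\circ-\frac{b^2}{a-1}e_1e_1^T,\qquad\theta_+=\theta^\circ-\frac{b^2}{a-1}. \tag{1.7}$$

For a reset with $N$ non-singular, write $N=QR$ with $Q$ orthogonal and $R$ upper triangular with positive diagonal. The first column of $Q$ is $v_+$. In the basis formed by the columns of $Q$,

$$A_+=Q^TAQ+he_1e_1^T. \tag{1.8}$$

Since $Q^TAQ=RAR^{-1}$, this matrix is again tridiagonal with non-zero off-diagonal elements. The factor $Q$ depends continuously on the non-singular matrix $N$, and is block-diagonal when $N$ is.

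## Appendix 2

### The lower bounds of Theorems 1 and 3

Fix $\omega>1$. For $\epsilon>0$ let $T_\epsilon$ be the symmetric tridiagonal matrix of order $n$ with

$$\text{diagonal }(\omega+\epsilon,\ldots,\omega+\epsilon,\ \epsilon),\qquad\text{off-diagonal elements }\sqrt{\omega\epsilon}. \tag{2.1}$$

Elimination from the last row upwards gives pivots all equal to $\epsilon$. Thus $T_\epsilon$ is positive-definite, and the state $(T_\epsilon,e_1)$ has $\theta=\epsilon$ and $a=\omega+\epsilon$.

Take values of $\epsilon$ tending to zero, and for each an admissible sequence which starts from this state and satisfies (5). Only a bounded number of steps will be considered. We may therefore pass to subsequences of $\epsilon$ as required, and assume that each step is of the same kind for all $\epsilon$. All limits are taken as $\epsilon\to0$.

Call the state at a given step *trapped* if $d\ge2$, it is in the tridiagonal form of Appendix 1, and:

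(a) every element of $A$ other than $a=A_{11}$ tends to the corresponding element of $\operatorname{diag}(\omega,\ldots,\omega,0)$;

(b) $a-\theta$ is bounded and $\liminf(a-\theta)\ge1$;

(c) $\liminf a>1$.

The initial state is trapped. By (c) and (1.3), for small $\epsilon$ a step from a trapped state is a reset if $\theta\le1$ and is regular otherwise.

**Lemma.** *Consider a step from a trapped state.*

*(i) After a reset the state is trapped, and $a'-a\to0$.*

*(ii) After a regular step $\theta_+\to0$. If $d\ge3$ the new state is trapped and $a_+\to\omega$. If $d=2$ then $a_+\to0$.*

*(iii) In either case $\|\Pi_+\xi_+\|/\|\Pi\xi\|\to1$.*

*Proof:*

At a reset $\theta\le1$, so $a$ is bounded by (b). We may suppose that $a\to a_*>1$ and $\theta\to\theta_*\in[0,1]$. Then $N$ tends to a non-singular diagonal matrix, so $Q$ tends to a diagonal matrix of signs and $Q^TAQ-A\to0$. This gives $a'-a\to0$, and (a) follows from (1.8).

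Also $r\to a_*-1$, so (1.5) gives

$$a_+-\theta_+-1=a'-\theta'-1\ \to\ \frac{(a_*-1)(1-\theta_*)}{(1-\theta_*)+\theta_*(a_*-1)}\ge0. \tag{2.2}$$

The denominator is positive, and (b) follows. Since $t\ge\tau$,

$$a_+-1=(a'-\theta'-1)+t\theta'\ge(1-\tau)(a'-\theta'-1)+\tau(a'-1),$$

which with (2.2) gives (c). This proves (i).

At a regular step, $b\to0$ by (a), while $a-1$ and $a-\theta$ are positive and bounded away from zero. Equations (1.6) and (1.7) give $A_+-A^\circ\to0$ and $0<\theta_+<b^2/(a-\theta)\to0$. This proves (ii), and no upper bound on $a$ has been needed.

For (iii) let $w=A^{-1}e_1$, which is parallel to $\Pi\xi$. From $w_1=1/\theta$ and $aw_1+bw_2=1$ we obtain

$$|w_2|/w_1=(a-\theta)/|b|\to\infty.$$

Removing the first component thus changes $\|w\|$ by a factor tending to one, which settles the regular step. At a reset $w_1\ge1$, so $\|w\|\to\infty$, and $Nw=e_1-w$ gives the same conclusion. Q.E.D.

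*Proof of Theorem 1:*

Take $\omega=2$, $H=T_\epsilon$, $S_0=I$ and $x_0=H^{-3/2}e_1$. The initial state is $(T_\epsilon,e_1)$. If the theorem were false, we could choose for each $\epsilon$ an admissible sequence satisfying (5) and violating one of its conclusions.

By the lemma the states remain trapped until $n-1$ regular steps have been made. On entering each dimension $d=n,\ldots,2$ we have $\theta\to0$, so the first step in that dimension is a reset. Hence the first $2n-2$ steps all start from trapped states, and at most $n-1$ of them are regular.

Part (iii) of the lemma gives $\liminf f(x_k)/f(x_0)\ge1$ for $k\le2n-2$. After these steps the state is either trapped or has $d=1$ and $a\to0$. In both cases $Ny\ne0$, so a unit step does not reach the minimum. All three conclusions therefore hold for small $\epsilon$, which is a contradiction. Q.E.D.

*Proof of Theorem 3(ii):*

Let $m=\lceil1/\lambda\rceil$, and choose $\omega>1$ so that $\omega-1+(m-1)\lambda<1$. Take $H=\lambda I$, $S_0=T_\epsilon/\lambda$ and $x_0=T_\epsilon^{-1}e_1$. The initial state is again $(T_\epsilon,e_1)$. Reset 2 has $h=\lambda$ and satisfies (5) with $\tau=1$.

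After $j$ resets in a given dimension $d\ge2$, the lemma gives $a\to\omega+j\lambda$. By (b),

$$\limsup\theta\le\omega-1+j\lambda<1\qquad(0\le j\le m-1).$$

Each of these dimensions therefore begins with at least $m$ resets. The first $(n-1)(m+1)$ steps start from trapped states and include at least $(n-1)m$ resets. By part (iii) of the lemma, $f$ stays above $(1-\eta)f(x_0)$ during these steps when $\epsilon$ is small. Neither the states nor $\Pi\xi$ depend on the regular step-lengths, so one $\epsilon$ serves for all choices of them. Q.E.D.

## Appendix 3

### The upper bounds of Theorems 2 and 3

Each regular step reduces $d$ by one, so there are at most $n$ regular steps and one final step. The resets form at most $n-1$ unbroken runs, one for each of the dimensions $n,\ldots,2$.

*Proof of Theorem 2:*

The Schwarz inequality gives $c^2=(z^THp)^2\le(z^THz)(p^Tq)$. Hence Reset 3 has $h\ge1$, whether or not $c=0$. By (1.5) $\theta_+>1$, and by (1.3) the next step is regular. There are thus at most $n-1$ resets and $2n$ steps.

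If regular steps minimise along the line, they give $\xi_+^Ty=0$, and by induction $\xi$ always lies in $W$. Then $n$ regular steps force $\xi=0$, so regular and final steps together number at most $n$. Q.E.D.

*Proof of Theorem 3(i):*

Reset 2 has

$$h=z^THz/z^Tz=1/v_+^TH^{-1}v_+\ge\lambda. \tag{3.1}$$

If $\lambda\ge1$ the preceding argument applies. In general, call a reset *interior* if the next step is also a reset. At most $n-1$ resets are not interior.

At any reset $a\ge1$, so (1.4) gives

$$r_+\ge v^TN_+v_+=r+h(a-1)/r\ge r. \tag{3.2}$$

Thus $r$ does not decrease within a run. We count the interior resets in two groups.

*Interior resets with $r_+\ge1$.* If $r\ge1$ at a reset, then

$$1+\theta(a-2)\le\max(1,a-1)\le r\le r^2,$$

and (1.5) gives $\theta_+\ge\theta+\lambda$. By (3.2) the resets of this group are consecutive within a run. The first leaves $\theta_+>\lambda$, and each later one adds at least $\lambda$. All of them leave $\theta_+\le1$, since another reset follows. There are therefore fewer than $1/\lambda$ in each run.

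*Interior resets with $r_+<1$.* Here $a'<a_+\le1+r_+<2$. Consider

$$\Phi=\operatorname{trace}(A+2I)^{-1},\qquad\rho=v_+^T(A+2I)^{-1}v_+\ge1/(a'+2).$$

Every reset reduces $\Phi$. For one in this group, the Sherman–Morrison formula and the Schwarz inequality give

$$\Phi-\Phi_+=\frac{h\|(A+2I)^{-1}v_+\|^2}{1+h\rho}\ge\frac{h\rho^2}{1+h\rho}\ge\frac{h}{(a'+2)(a_++2)}\ge\frac\lambda{16}. \tag{3.3}$$

At a regular step, the matrices $(A+2I)^{-1}$ on $W$ before and after the update differ by a matrix of rank one. Both lie between $0$ and $\tfrac12I$, so the trace rises by at most $\tfrac12$. Removing the eigenvalue $1$ then lowers it by $\tfrac13$, and the net increase in $\Phi$ is at most $\tfrac16$.

Initially $\Phi\le n/2$, and $\Phi$ is never negative. By (3.3) this group has at most $(16/\lambda)(n/2+n/6)=32n/(3\lambda)$ members.

The total number of resets is at most

$$(n-1)+\frac{n-1}\lambda+\frac{32n}{3\lambda}\le n-1+\frac{12n}\lambda.$$

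In particular the sequence is finite, and so ends at the minimum. Q.E.D.

## Appendix 4

### Proof of Theorem 4

*Upper bound.* If no eigenvalue of $H$ exceeds one, $N=H-I$ is negative semi-definite, and regular steps preserve this property. Then $a\ge1$ implies $Nv=0$, so no reset occurs. Otherwise the least eigenvalue exceeds $1/\kappa$, and (7) applies.

*Two variables.* Put $\lambda=2/\kappa$ and

$$J=\frac12\begin{pmatrix}1&\sqrt3\\ \sqrt3&-1\end{pmatrix},\qquad B=I+(1-\lambda)J. \tag{4.1}$$

Here $J$ is a reflection, and $B$ has eigenvalues $\lambda$ and $2-\lambda$. Let $w$ be a unit eigenvector for $\lambda$. Take $H=B$, $S_0=I$ and $x_0=B^{-3/2}e_1$, so that the initial state is $(B,e_1)$.

After $j$ resets write $A=B+E_j$ in the original co-ordinates, where $E_j$ is positive semi-definite. Let $\phi_j$ be the acute angle between the lines of $v_j$ and $w$, so that $\phi_0=\pi/3$. We claim that for $0\le j\le1/(6\sqrt\lambda)$,

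$$|\phi_j-\pi/3|\le8\lambda j^2,\qquad\|E_j\|\le15\lambda j, \tag{4.2}$$

and that the next step is a reset.

In this range $8\lambda j^2\le2/9<\pi/12$. Thus (4.2) implies $\phi_j>\pi/4$ and $\cos^2\phi_j>1/15$, and hence

$$a\ge1-(1-\lambda)\cos2\phi_j>1,\qquad\theta\le\frac{w^TAw}{\cos^2\phi_j}\le15(\lambda+15\lambda j)<1. \tag{4.3}$$

The bound on $\theta$ uses the Schwarz inequality and $\lambda\le2\times10^{-4}$. By (1.3) the next step is a reset.

Now $v_{j+1}$ is parallel to $Jv_j+E_jv_j/(1-\lambda)$, and $J$ preserves the angle with the line of $w$. Therefore

$$|\phi_{j+1}-\phi_j|\le\arcsin\frac{15\lambda j}{1-\lambda}\le16\lambda j.$$

If $j+1$ is still in the range, this gives the first part of (4.2) for $j+1$. Equation (3.1) then gives $h\le\lambda/\cos^2\phi_{j+1}<15\lambda$, and so the second part. The claim follows by induction, and the number of resets exceeds $1/(6\sqrt\lambda)>\sqrt\kappa/9$.

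With Reset 1 or with skipping, $E_j=0$ and $\phi_j=\pi/3$ for all $j$. Then $a>1$ and $\theta\le4\lambda<1$ at every step, so the resets never end.

*General $n$.* Let $H_0$ be block-diagonal with $\lfloor n/2\rfloor$ copies of $B$, followed by the scalar $3/2$ if $n$ is odd. Form $H_\epsilon$ by putting $\epsilon>0$ in the tridiagonal positions between the blocks. For small $\epsilon$ it is positive-definite, with condition number less than $\kappa$. Take $H=H_\epsilon$, $S_0=I$ and $x_0=H_\epsilon^{-3/2}e_1$, and let $\epsilon\to0$. Theorem 3 bounds the number of steps uniformly, so along a subsequence each step is of a fixed kind.

We show by induction that each two-by-two block is reached in turn in the following condition:

- $A$ tends to the part of $H_0$ beginning with that block;
- the pair of basis vectors for each remaining two-by-two block tends to its co-ordinate pair, or to the image of that pair under $J$.

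This holds for the first block. Since $J$ commutes with $B$, either limiting pair represents the corresponding block of $H_0$ by $B$.

Suppose the condition holds for some block. While resets continue, $N$ has a non-singular block-diagonal limit. Indeed each later two-by-two block is $(1-\lambda)J$, whose orthogonal factor is $J$, so (1.8) leaves it unchanged and reflects its basis vectors. The scalar block is unaffected. The determinant of the leading block is multiplied at each reset by

$$1+hv_+^TN^{-1}v_+=1+h(a-1)/r^2\ge1.$$

By continuity of (1.8) and (3.1), the leading block follows the two-variable process in the limit. The inequalities (4.3) are strict, so for small $\epsilon$ this block causes more than $\sqrt\kappa/9$ resets.

Since $b\ne0$, the run ends with a regular step. By (1.7), the new value of $a-1$ is the leading two-by-two minor of $N$ divided by the old value of $a-1$. The minor is bounded away from zero and the old value is bounded, so the new value is bounded away from zero.

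If another block remains, we now have $b\to0$, and $A^\circ$ has a positive-definite limit. Then (1.6) gives $a-\theta\to0$, and by (1.3) the next step is also regular. By (1.7) it changes the following block by an amount tending to zero, so that block is reached in the required condition.

Adding over the blocks gives at least $\lfloor n/2\rfloor\sqrt\kappa/9$ resets for some small $\epsilon$, whatever the regular step-lengths. Q.E.D.
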